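# A Short Proof of Basin Enlargement in a Bistable Seizure Model under Fast Pulsatile Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bistable model of epilepsy, the basin of attraction of the healthy equilibrium measures how large a perturbation can be absorbed without a seizure. Zhao and Qin recently estimated this basin under periodic pulsatile feedback that has a sufficiently short period and begins, with its positive phase, at the initial time. They treat a monophasic gain whose mean is below the bistability limit and a biphasic gain of zero mean. Their proofs use averaging up to third order and construct an unstable periodic solution. This paper proves both estimates, with the same hypotheses and constants, by one elementary argument. Substituting an integral inequality into itself shows that all solutions in the estimated basin contract by a common factor over one period. No averaging theorem, near-identity transformation, or periodic solution is needed.

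## I. Introduction

Electrical brain stimulation is used to treat epilepsy that does not respond to medication, and simple dynamical models help to explain how its effect depends on the waveform. In one such model, normal activity is a stable equilibrium and a seizure is a coexisting stable limit cycle [2]. A controller that enlarges the basin of the equilibrium makes the model more resistant to seizures [3].

Stimulators deliver short pulses, usually with balanced positive and negative phases for safety [4]. Zhao and Qin [1] showed that fast pulsatile feedback enlarges the basin at stimulation onset, even when the gain has zero mean. We show that their estimates can be obtained directly from the differential equation over a single period.

**Related work.** The uncontrolled basins are described in [3]. The two theorems proved here are Theorems 1 and 2 of [1], which contains the only earlier proofs that we know. Those proofs derive an averaged system by near-identity transformations [5], to first order for a non-zero mean and to third order for a zero mean. They establish its bistability and obtain an unstable periodic solution from a theorem of Novaes [6]. They then expand that solution, locate its maximum, and compare other solutions with it. Exact charge balance of the input, as opposed to zero mean of the gain, is studied for discrete-time linear systems in [7].

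Our tools are classical. Successive substitution in a monotone integral inequality is a one-sided form of Picard iteration [8]. Requiring decrease only at sampling times is the idea of the stability criterion of Aeyels and Peuteman [9]. From [1] we retain the radial reduction, the time scaling, the centered primitive of the gain, and the use of monotonicity of the radial growth rate.

**Contribution.** We prove both basin estimates of [1] at full strength, including forward invariance and the second-order constant. The key step is a one-period upper bound that holds for all initial states in the estimated basin at once. It removes the need for a periodic solution and for any comparison between solutions. The two waveforms then differ only in the shape of a triangle, whose area and moments give the constants. The proof uses only Taylor's formula and integration. It also shows that, for each fixed small period, the convergence is exponential.

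## II. Problem Formulation

The controlled neural population model is

$$
\begin{aligned}
\dot x&=-\omega y+x\,h(x^2+y^2)-K(t)x,\\
\dot y&=\phantom{-}\omega x+y\,h(x^2+y^2)-K(t)y,
\end{aligned}\tag{1}
$$

where $K(t)$ is a piecewise constant feedback gain and

$$
h(\rho):=\sigma+2ab\rho-b\rho^2 .
$$

We assume throughout that $\omega,a,b>0$ and $-a^2b<\sigma<0$. For $K\equiv0$ the system is then bistable, and the origin attracts exactly the disc

$$
\mathcal A^{\rm unctr}:=\{x^2+y^2<\rho_{\rm unctr}\},\qquad
\rho_{\rm unctr}:=a-\lambda,\qquad \lambda:=\sqrt{a^2+\sigma/b}.
$$

**Definition 1** (Basin of attraction). The set $\mathcal A_K(t_0)$ consists of the states at time $t_0$ from which the solution of (1) tends to the origin.

**Objective:** For pulse trains that start at $t_0$, we seek forward invariant discs in $\mathcal A_K(t_0)$ that are larger than $\mathcal A^{\rm unctr}$.

The variable $\rho=x^2+y^2$ obeys

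$$
\dot\rho=2\rho\bigl(h(\rho)-K(t)\bigr).\tag{2}
$$

The function $h$ is bounded above and strictly increasing on $[0,a]$. In particular, solutions exist for all $t\ge t_0$. The zero solution needs no discussion, and all other solutions remain positive.

## III. Pulsatile Feedback with Non-Zero Mean

For $k>0$, $d\in(0,1)$, and a period $T>0$, let

$$
K(t)=\begin{cases}k,&((t-t_0)\bmod T)\in[0,dT),\\0,&\text{otherwise}.\end{cases}\tag{3}
$$

**Theorem 1** (Basin estimate for non-zero mean [1]). *Let the gain (3) satisfy $kd<a^2b+\sigma$, and put*

$$
\rho_-^{\rm avg}:=a-\sqrt{a^2+(\sigma-kd)/b}.
$$

*Fix $\kappa_0\in(0,kd(1-d)\rho_-^{\rm avg})$, and define*

$$
\rho_-(\kappa_0,T):=\rho_-^{\rm avg}+\bigl(kd(1-d)\rho_-^{\rm avg}-\kappa_0\bigr)T .
$$

*There is $T_0>0$ such that the following holds for all $T\in(0,T_0]$. A solution of (1) that lies in $\mathcal A_p:=\{x^2+y^2<\rho_-(\kappa_0,T)\}$ at time $t_0$ stays in $\mathcal A_p$ for all $t\ge t_0$ and tends to the origin.*

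Because $\rho_-(\kappa_0,T)>\rho_-^{\rm avg}>\rho_{\rm unctr}$, the theorem gives $\mathcal A^{\rm unctr}\subsetneq\mathcal A_p\subseteq\mathcal A_K(t_0)$.

### A. Proof of Theorem 1

We work with a general waveform, so that the argument also applies in Section IV. Let $K(t)=V((t-t_0)/T)$, where $V$ is a fixed, right-continuous, $1$-periodic step function with mean $m\in[0,a^2b+\sigma)$. Let

$$
r:=a-\sqrt{a^2+(\sigma-m)/b}\in(0,a),
$$

so that $h(r)=m$. The function $H(w):=h(re^w)-m$ is bounded above and increases on $(-\infty,\log(a/r)]$. Near $w=0$,

$$
H(w)=\alpha w+\beta w^2+\mathcal O(|w|^3),\qquad
\alpha:=2br(a-r)>0,\quad \beta:=br(a-2r).
$$

Define

$$
G(s):=\int_0^s(V-m),\qquad p:=\int_0^1G,\qquad q:=G-p .
$$

Then $G(1)=0$ and $\int_0^1q=0$. By (2), the variable $w(s):=\log\bigl(\rho(t_0+Ts)/r\bigr)$ satisfies $w'=2T(H(w)+m-V)$, that is,

$$
w(s)=w(0)-2TG(s)+2T\int_0^sH(w).\tag{4}
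$$

Finally, set

$$
L_c(T):=re^{2pT+cT^2},\qquad
c_*:=-4\alpha\int_0^1sq(s)\,ds-\frac{4\beta}{\alpha}\int_0^1q(s)^2\,ds.\tag{5}
$$

Below, the constants in $\mathcal O(\cdot)$ and the smallness thresholds for $T$ depend only on $a,b,\sigma,V$, and $c$. They do not depend on $s\in[0,1]$ or on the solution.

**Lemma 1** (Contraction over one period). *Fix $c<c_*$. For all sufficiently small $T$, every solution with $0<\rho(t_0)\le L_c(T)$ satisfies $H(w(s))\le\mathcal O(T)$ on $[0,1]$ and*

$$
\rho(t_0+T)\le\gamma\rho(t_0),\qquad \gamma:=e^{-\alpha(c_*-c)T^3}<1 .
$$

*Proof.* Since $w(0)\le2pT+cT^2$, equation (4) gives

$$
w(s)\le-2Tq(s)+cT^2+2T\int_0^sH(w).\tag{6}
$$

Thus an upper bound on $H(w)$ yields one on $w$. Conversely, if $w\le v$ with $v=\mathcal O(T)$, then for small $T$ monotonicity gives

$$
H(w)\le H(v)=\alpha v+\beta v^2+\mathcal O(T^3).\tag{7}
$$

Start from the fact that $H$ is bounded above, and apply (6) and (7) alternately. With $Q(s):=\int_0^sq$, we obtain in turn

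$$
\begin{aligned}
w&\le\mathcal O(T), & H(w)&\le\mathcal O(T),\\
w&\le-2Tq+\mathcal O(T^2), & H(w)&\le-2\alpha Tq+\mathcal O(T^2),\\
w&\le-2Tq+(c-4\alpha Q)T^2+\mathcal O(T^3),\quad & H(w)&\le-2\alpha Tq+(\alpha c-4\alpha^2Q+4\beta q^2)T^2+\mathcal O(T^3).
\end{aligned}
$$

The first row proves the first claim. Now integrate the last bound over $[0,1]$, using $\int_0^1q=0$ and $\int_0^1Q=-\int_0^1sq(s)\,ds$. By (4) and (5),

$$
w(1)-w(0)=2T\int_0^1H(w)\le-2\alpha(c_*-c)T^3+\mathcal O(T^4).
$$

For small $T$, the right-hand side is at most $-\alpha(c_*-c)T^3$. $\square$

To control the solution within a period, we use the order of the pulse phases.

**Lemma 2** (Invariance and convergence). *Suppose that, for some $d\in(0,1)$, $V$ equals a constant $k>m$ on $[0,d)$ and $V\le m$ on $[d,1)$. Fix $c<c_*$. For all sufficiently small $T$ and every $L$ with $r<L\le L_c(T)$, each solution with $\rho(t_0)<L$ satisfies $\rho(t)<L$ for all $t\ge t_0$ and tends to zero exponentially.*

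*Proof.* Take $T$ small enough that Lemma 1 applies, that its bound gives $H(w)<k-m$, and that $L_c(T)<a$. Then $w'<0$ on $[0,d)$, so $\rho<L$ for $s\in[0,d]$. By Lemma 1, also $\rho<L$ at $s=1$.

Suppose that $\rho$ reaches $L$ in between, and let $s_1\in(d,1)$ be the last such instant. Then $\rho<L$ on $(s_1,1]$. However, since $r<L<a$, the right derivative of $w$ at $s_1$ is

$$
2T\bigl(h(L)-V(s_1)\bigr)\ge2T\bigl(h(L)-h(r)\bigr)>0,
$$

a contradiction. Hence $\rho<L$ throughout the period.

Repeating this in each period gives $\rho(t)<L$ for all $t\ge t_0$, and $\rho(t_0+nT)\le\gamma^n\rho(t_0)$ for all $n\ge0$. By (2), $\dot\rho/\rho$ is bounded above, so $\rho$ grows by at most a fixed factor within a period. Therefore $\rho(t)\to0$ exponentially. $\square$

*Proof of Theorem 1:* The gain (3) satisfies the hypothesis of Lemma 2, with $m=kd$ and $r=\rho_-^{\rm avg}$. The graph of $G$ is a triangle with base $[0,1]$ and height $kd(1-d)$, so $2p=kd(1-d)$. Fix any $c<c_*$. For small $T$,

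$$
L_c(T)-\rho_-(\kappa_0,T)=\kappa_0T+\mathcal O(T^2)>0 .
$$

Since also $\rho_-(\kappa_0,T)>r$, Lemma 2 applies with $L=\rho_-(\kappa_0,T)$. $\square$

## IV. Pulsatile Feedback with Zero Mean

We now turn to the biphasic gain

$$
K(t)=\begin{cases}
k_1,&((t-t_0)\bmod T)\in[0,d_1T),\\
k_2,&((t-t_0)\bmod T)\in[d_1T,DT),\\
0,&\text{otherwise},
\end{cases}\tag{8}
$$

where $d_1,d_2>0$, $D:=d_1+d_2\le1$, and $k_1d_1+k_2d_2=0$.

**Theorem 2** (Basin estimate for zero mean [1]). *Let the gain (8) satisfy $k_1>0>k_2$. Fix $\kappa'>0$, and define*

$$
\rho_-(\kappa',T):=\rho_{\rm unctr}+k_1d_1D\rho_{\rm unctr}T+(C_\rho-\kappa')T^2,
$$

*where*

$$
\begin{aligned}
C_\rho&:=\Delta_{\rm avg}+\Gamma_0+\tfrac12(k_1d_1D)^2\rho_{\rm unctr},\\
\Delta_{\rm avg}&:=\frac{D(4-3D)}{6\lambda}(a-\lambda)(a-2\lambda)(k_1d_1)^2,\\
\Gamma_0&:=-\tfrac23\,b\,k_1d_1D\,(4d_1+2d_2-3)\,\rho_{\rm unctr}^2(a-\rho_{\rm unctr}).
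\end{aligned}
$$

*There is $T_1>0$ such that the following holds for all $T\in(0,T_1]$. A solution of (1) that lies in $\mathcal A_z:=\{x^2+y^2<\rho_-(\kappa',T)\}$ at time $t_0$ stays in $\mathcal A_z$ for all $t\ge t_0$ and tends to the origin.*

The coefficient of $T$ in $\rho_-(\kappa',T)$ is positive, so $\mathcal A^{\rm unctr}\subsetneq\mathcal A_z\subseteq\mathcal A_K(t_0)$ for small $T$. The pulse design rule of [1, Theorem 3] maximizes this coefficient and carries over unchanged.

### A. Proof of Theorem 2

The gain (8) satisfies the hypothesis of Lemma 2, with $k=k_1$, $d=d_1$, $m=0$, and $r=\rho_{\rm unctr}=a-\lambda$. It remains to evaluate (5).

Write $A:=k_1d_1$. The graph of $G$ is the triangle with vertices $(0,0)$, $(d_1,A)$, $(D,0)$, and $G=0$ on $[D,1]$. Its area is $p=AD/2$, its centroid has abscissa $(d_1+D)/3$, and $\int_0^1G^2=A^2D/3$. Hence

$$
\begin{aligned}
\int_0^1sq(s)\,ds&=p\Bigl(\frac{d_1+D}{3}-\frac12\Bigr)=\frac{AD(4d_1+2d_2-3)}{12},\\
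\int_0^1q(s)^2\,ds&=\frac{A^2D}{3}-p^2=\frac{A^2D(4-3D)}{12}.
\end{aligned}
$$

Since $4\alpha r=8br^2(a-r)$ and $-4\beta/\alpha=2(a-2\lambda)/\lambda$, the two terms of $rc_*$ in (5) are exactly $\Gamma_0$ and $\Delta_{\rm avg}$.

Choose $c:=c_*-\kappa'/(2r)$. Expanding the exponential in (5) gives

$$
\begin{aligned}
L_c(T)&=r+ADrT+\bigl(rc+\tfrac12(AD)^2r\bigr)T^2+\mathcal O(T^3)\\
&=\rho_-(\kappa',T)+\tfrac12\kappa'T^2+\mathcal O(T^3).
\end{aligned}\tag{9}
$$

Thus $r<\rho_-(\kappa',T)<L_c(T)$ for small $T$, and Lemma 2 applies with $L=\rho_-(\kappa',T)$. $\square$

**Remark 1** (Sharpness). The same calculation shows that $C_\rho$ cannot be increased. Let $\kappa'<0$ and $c=c_*-\kappa'/(2r)>c_*$. By (9), the solution with $\rho(t_0)=L_c(T)$ starts in $\mathcal A_z$ when $T$ is small, and for this solution (6) is an equality.

The first row in the proof of Lemma 1 does not use $c<c_*$, and it gives $\rho<a$ during the first period. So $H(w)$ is also bounded below, and all three rows hold as equalities. Therefore

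$$
w(1)-w(0)=2\alpha(c-c_*)T^3+\mathcal O(T^4)>0
$$

for small $T$. Solutions of (2) cannot cross, so $\rho(t_0+nT)\ge L_c(T)$ for every $n$. Hence $\mathcal A_z\not\subseteq\mathcal A_K(t_0)$.

## V. Conclusion

Both basin estimates of Zhao and Qin follow from one integral inequality, iterated over a single stimulation period. The iteration gives a uniform contraction, the order of the pulse phases gives invariance, and the moments of a triangle give the constants. As in [1], the estimates require a sufficiently short period and concern the state at stimulation onset. Since the argument relies on the scalar radial equation, coupled populations and exactly charge-balanced inputs remain topics for further study.
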